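# Quantum Stochastic Convex Optimization in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries to a quantum stochastic gradient oracle are needed to minimize a convex function on a $d$-dimensional normed space. Suppose the stochastic gradients have second moment $G^2$ in the dual norm, and the domain carries a $1$-strongly convex function of range $\Theta$. We show that $\widetilde O(G\sqrt{d\Theta}/\epsilon)$ queries suffice for accuracy $\epsilon$, in every norm and without smoothness. This is optimal up to logarithmic factors on all $\ell_p$ and Schatten-$p$ balls. The best previous bounds linear in $1/\epsilon$ were $\widetilde O(d/\epsilon)$ for $\ell_2$ and $\widetilde O(d^{3/2}/\epsilon)$ for $\ell_1$. Both become $\widetilde O(\sqrt d/\epsilon)$, and the Euclidean case answers a question of Sidford and Zhang. The proof adapts an idea from private optimization: a regularized exponential mechanism, in any norm, reveals no more about its objective than a Gaussian measurement does. Our bounds concern queries and not running time.

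## 1 Introduction

Stochastic mirror descent minimizes a convex function to accuracy $\epsilon$ with $O(G^2\Theta/\epsilon^2)$ stochastic gradients [NY83]. It works in whichever norm suits the learning problem, such as $\ell_1$ for sparse predictors or the trace norm for low-rank ones. A quantum computer that runs the gradient sampler coherently can reduce $\epsilon^{-2}$ to $\epsilon^{-1}$, at the price of a factor depending on the dimension.

The size of that factor has been open even in Euclidean space. Sidford and Zhang [SZ23] proved a lower bound of $\Omega(\sqrt d/\epsilon)$ for $\epsilon=O(d^{-1/2})$ and an upper bound of $\widetilde O(d^{3/2}/\epsilon)$, and named the gap a key open problem. Marsden, O'Carroll, Sidford and Zhang [MOSZ25] lowered the upper bound to $\widetilde O(d/\epsilon)$. In other norms we know only of the bounds obtained by comparison with the Euclidean norm. That comparison is lossy: even an optimal Euclidean algorithm would give $d/\epsilon$ on the $\ell_1$ ball, where the answer turns out to be $\sqrt d/\epsilon$.

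We prove a quantum counterpart of the mirror descent bound that holds in every norm. Section 1.1 states it, Section 1.2 explains the proof, and Section 1.3 discusses earlier work.

### 1.1 Our results

The oracle below is that of [SZ23], with the second moment measured in a general dual norm $\|\cdot\|_*$. Section 2 gives the definitions.

**Assumption 1.**

1. $\mathcal X\subset\mathbb R^d$ is a known convex body, and $\|\cdot\|$ is a known norm.
2. There is a continuous $r:\mathcal X\to\mathbb R$ which is $1$-strongly convex in $\|\cdot\|$ and has $\max r-\min r\le\Theta$.
3. $F:\mathbb R^d\to\mathbb R$ is convex. For each $x\in\mathbb R^d$, a unitary $O_x$ encodes a random vector $\hat g(x)$ with $\mathbb E\hat g(x)\in\partial F(x)$ and $\mathbb E\|\hat g(x)\|_*^2\le G^2$.

Write $\operatorname{gap}(x)=F(x)-\min_{\mathcal X}F$. Let $Q(\epsilon)$ be the least number of queries with which a quantum algorithm, on every such instance, outputs $x\in\mathcal X$ with $\operatorname{gap}(x)\le\epsilon$ with probability at least $2/3$. Throughout, $c,C>0$ denote universal constants.

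**Theorem 1.** *Under Assumption 1, for $0<\epsilon\le G\sqrt\Theta$,*
$$Q(\epsilon)\le C\,\frac{G\sqrt{d\Theta}}{\epsilon}\,\log^C\frac{2dG\sqrt\Theta}{\epsilon}.$$

**Theorem 2.** *If $\mathcal X$ is the unit ball of any norm, $G=1$ and $\epsilon\le c$, then $Q(\epsilon)\ge c\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}$.*

Together with mirror descent, these show that $Q(\epsilon)$ equals $\min\{\sqrt d/\epsilon,1/\epsilon^2\}$ up to logarithmic factors for every unit ball with $\Theta=\operatorname{polylog}d$.

**$\ell_p$ and Schatten-$p$ norms.** Theorem 1 is also tight in the standard geometries where $\Theta$ is large.

| Unit ball | From [MOSZ25] | This paper | Tight for $\epsilon\le$ |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | $d^{1/2+1/p}/\epsilon$ | $d^{1/2}/\epsilon$ | $cd^{-1/2}$ |
| $\ell_p$, $2\le p\le\infty$ | $d^{3/2-1/p}/\epsilon$ | $d^{1-1/p}/\epsilon$ | $cd^{-1/p}$ |
| Schatten-$p$, $1\le p\le2$ | $n^{3/2+1/p}/\epsilon$ | $n/\epsilon$ | $cn^{-1}$ |
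| Schatten-$p$, $2\le p\le\infty$ | $n^{5/2-1/p}/\epsilon$ | $n^{3/2-1/p}/\epsilon$ | $cn^{-1/2-1/p}$ |

*Table 1: Query bounds for $G=1$, up to logarithmic factors (Corollary 1). Matrices are $n\times n$. The second column follows by norm comparison.*

The theorems concern query complexity. Our algorithm is obtained from a minimax argument, and we make no claim about its gate count.

### 1.2 Our techniques

We start from a result of Gopi, Lee, Liu, Shen and Tian on differential privacy [GLL+23a], which extends [GLL22] to general norms. A sample from the density $\propto\exp(-k(F+\mu r))$, with $k\approx d/\epsilon$ and $\mu\approx\epsilon/\Theta$, is $\epsilon$-optimal. Using localization, they show that the samples for two $G$-Lipschitz objectives are as hard to distinguish as two unit Gaussians at distance about
$$G\sqrt{k/\mu}\approx G\sqrt{d\Theta}/\epsilon.$$
A Gaussian observation with signal-to-noise ratio $\sigma$ takes about $\sigma^2$ classical samples, but only $\widetilde O(\sigma)$ quantum queries (Lemma 8). This suggests Theorem 1. However, the comparison holds for one pair of objectives at a time and does not give an algorithm. Three further ideas are needed.

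**Estimation noise as heat.** We run Hamiltonian dynamics at the temperature of the exponential mechanism, with one momentum for each dyadic interval of time. The Gaussian errors in our gradient measurements serve as the initial momenta. Short intervals are measured coarsely, so all time scales cost the same. The dynamics preserve volume. Hence either the objective decreases, or the momenta leaving the system are jointly within $\widetilde O(d)$ of Gaussian in KL divergence.

**Learning the geometry.** With a fixed Euclidean kinetic energy, this conclusion is too weak: $d$ nats can hide one large coordinate of the summed gradients, which is fatal in $\ell_1$. We therefore choose the metric of each new momentum from noisy copies of the momenta that have already left. Those copies never change again, so this feedback still preserves volume.

**A martingale inequality.** Theorem 3 says which metrics to choose. It bounds a martingale with Gaussian-dominated increments by its variance in quadratic forms announced in advance, each of which is cheap to measure. The forms are averaged covariances of the regularized exponential mechanism, and they are cheap because of the localization bound of [GLL+23a].

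### 1.3 Prior work

**Quantum stochastic optimization.** Besides the bounds above, [SZ23] gives $\widetilde O(d^{5/8}\epsilon^{-3/2})$, which Theorem 1 also improves. Both [SZ23] and [MOSZ25] build on multivariate mean estimation [CHJ22] and estimate gradients one point at a time. The bound of [MOSZ25] depends on the variance instead of the second moment, so it remains better when the variance is below $G^2/d$. Heavier tails are studied in [LLA+26], and optimization by quantum dynamics from function values in [CHW+25].

**Sampling and privacy.** Measuring dyadic sums is the tree mechanism of [DNPR10, CSS11], applied to optimization in [KMS+21]. Our entropy argument is a form of the second law of thermodynamics for Hamiltonian systems, as in [Jar97]. The log-partition function of the regularized mechanism was studied in [GLL+23b], and our potentials are relatives of the entropic barrier [BE15]. We rely on the Gaussian comparison for logconcave measures of Bizeul and Klartag [BK25].

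**Quantum subroutines.** Our Gaussian sampler combines Fourier gradient estimation [Jor05, CHJ22], decomposition by magnitude [Mon15], and Poisson rejection sampling [BR05]. Our lower bounds use the adversary method [Amb02].

## 2 Preliminaries

**General notation.** We write $|\cdot|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. The vector $\xi$ is standard Gaussian, and $\gamma$ is the standard Gaussian measure in any dimension. A *gauge* is a convex, positively homogeneous function $\mathbb R^d\to[0,\infty)$. An example is
$$\operatorname{wid}(s)=\max_{x,x'\in\mathcal X}\langle s,x-x'\rangle.$$

**Norms.** By John's theorem, after a linear change of coordinates,
$$\|x\|\le|x|\le\sqrt d\,\|x\|,\qquad \mathbf I=\sum_ic_iv_iv_i^\top,\qquad |v_i|=\|v_i\|_*=1, \tag{1}$$
where $c_i>0$ and $\sum_ic_i=d$. In particular $|v|\le\|v\|_*$.

A matrix $M\succeq0$ is *$a$-admissible* if $\|v\|_M^2\le a\|v\|_*^2$ for all $v$. The matrices $\mathbf I$ and $zz^\top$ with $\|z\|\le1$ are $1$-admissible. By (1), every $1$-admissible matrix has trace at most $d$.

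**Normalization.** To prove Theorem 1, divide the norm by $\sqrt\Theta$, $r$ by $\Theta$, and $F$ by $2G\sqrt\Theta$. Thus, through Section 5.1, we assume (1) and
$$\Theta=1,\qquad G=\tfrac12,\qquad\epsilon\le\tfrac12.$$
By strong convexity, $\mathcal X$ has diameter at most $3$. Put $L=\lceil C_0\log(d/\epsilon)\rceil$ and $N=2^L$, where the large constant $C_0$ is fixed last. We write $a\lesssim b$ for $a\le CL^Cb$, with $C$ independent of $C_0$.

**Probability.** We use three known results.

**Proposition 1** ([GLL+23a], Corollary 1). *Let $f$ and $\alpha$ be $a$-Lipschitz and $b$-Lipschitz on $\mathcal X$. If $\pi$ and $\tilde\pi\propto\pi e^{-\alpha}$ are both $\mu$-strongly logconcave in $\|\cdot\|$, then $\mathbb E_\pi f-\mathbb E_{\tilde\pi}f\le ab/\mu$.*

**Proposition 2** ([BK25]). *There is $1\le\omega\le C\log^C(2d)$ such that $\mathbb Ef(\xi)\le\omega\,\mathbb Ef(X)$ for every gauge $f$ and every logconcave $X$ in $\mathbb R^d$ with mean zero and identity covariance.*

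**Proposition 3** ([Tal96]). *If $o$ has a positive density $p$, its Knothe–Rosenblatt transform $\tilde o$ has law $\gamma$, and $\mathbb E|o-\tilde o|^2\le2\operatorname{KL}(p\|\gamma)$.*

This transform is built from conditional distribution functions, so it depends measurably on any conditioning variables.

Call $u$ *$\sigma$-dominated* if $\mathbb E\varphi(u)\le\mathbb E\varphi(\sigma\xi)$ for all convex $\varphi$. Such a vector has mean zero.

**Fact 1.**

1. *A sum of $\sigma_i$-dominated vectors, however dependent, is $\sum_i\sigma_i$-dominated.*
2. *If $u$ is $\sigma$-dominated, then $Tu$ is $\sigma\|T\|_{\rm op}$-dominated.*
3. *A mean-zero vector with $|u|\le a$ is $2da$-dominated.*
4. *If $u$ is $\sigma$-dominated, $f$ is a gauge and $q\ge1$, then $(\mathbb Ef(u)^q)^{1/q}\le C\sigma\sqrt q\,\mathbb Ef(\xi)$.*

*Proof.* Item 1 is Jensen's inequality. For item 2, add an independent Gaussian to $T\xi$ to make its covariance $\|T\|_{\rm op}^2\mathbf I$. For item 3, each $u_ie_i$ lies below $a\operatorname{sign}(\xi_i)e_i=\mathbb E[\sqrt{\pi/2}\,a\xi\mid\operatorname{sign}\xi_i]$ in convex order, and item 1 applies. Item 4 follows from Gaussian concentration, since $f^q$ is convex and $f$ has Lipschitz constant at most $\sqrt{2\pi}\,\mathbb Ef(\xi)$. ∎

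**Quantum queries.** A unitary $U$ *encodes* $V$ if measuring a designated register of $U|0\rangle$, and applying a known function, samples $V$. Other registers may hold arbitrary garbage. A query applies $\sum_j|j\rangle\langle j|\otimes O_{x_j}$ for chosen points $x_j$, or its inverse, possibly with a control. All other operations, including real arithmetic, are free.

**Proposition 4** (Hamiltonian simulation and uniform amplification, [GSLW19]).

1. *If a Hermitian $H$ is the top-left block of a unitary, then $e^{iBH}$ can be applied to error $\delta$ with $O(B+\log(1/\delta))$ calls to that unitary.*
2. *Let $P$ be a known projection with $\|PU|0\rangle\|\le1/(2a)$, where $a\ge1$. With $O(a\log(2a/\delta))$ calls to $U$, one can unitarily prepare a state whose flagged component is $a'PU|0\rangle$, where $|a'/a-1|\le\delta$.*

## 3 A martingale inequality in general norms

### 3.1 Two lemmas on logconcave measures

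Consider the log-partition function of the regularized exponential mechanism with a linear loss, and its symmetrization:
$$K(s)=\log\int_{\mathcal X}e^{\sqrt d\langle s,x\rangle-d\,r(x)}\,dx,\qquad\psi(s)=\frac{K(s)+K(-s)}2-K(0).$$
The function $\psi$ is smooth, convex and Lipschitz.

**Lemma 1.** *Every $\nabla^2\psi(s)$ is $1$-admissible. Moreover, $\mathbb E\psi(\xi)\le d$ and $\operatorname{wid}(s)\le4(\psi(s)+2d)/\sqrt d$.*

*Proof.* We have $\nabla^2K(s)=d\operatorname{Cov}(\pi)$ for a $d$-strongly logconcave $\pi$. Apply Proposition 1 with $f=\langle v,\cdot\rangle$ and $\alpha=tf$, and let $t\downarrow0$. This gives $\operatorname{Var}_\pi f\le\|v\|_*^2/d$, proving the first claim. The Laplacian of $\psi$ is therefore at most $d$, and $\psi(0)=0$, which gives the second.

Let $x^+$ maximize $\langle s,\cdot\rangle$ on $\mathcal X$, and let $x^\circ$ be the centroid. Restricting the integral to $(x^++\mathcal X)/2$ and using Jensen's inequality,
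$$K(s)-K(0)\ge\tfrac{\sqrt d}2\langle s,x^++x^\circ\rangle-d\log2-d.$$
Average this with the same bound for $-s$. ∎

The next lemma says that the Cramér transform of a logconcave measure is at most quadratic on a set that is large for a slightly shrunken Gaussian.

**Lemma 2.** *Let $X$ be as in Proposition 2, with $\Lambda(\lambda)=\log\mathbb Ee^{\langle\lambda,X\rangle}$ finite everywhere. There is a gauge $f$ with $\mathbb Ef(\xi)\le C\omega\log(2d\omega)$ such that the convex conjugate of $\Lambda$ satisfies*
$$\Lambda^*(w)\le C\omega^2|w|^2\qquad\text{whenever }f(w)\le\tfrac12.$$

*Proof.* Every unit marginal $Z$ of $X$ has $\mathbb EZ_+^2\ge c$, by the moment comparison for logconcave variables. Since $e^x\ge1+x+x_+^2/2$ and $\Lambda$ is convex, $\Lambda(\lambda)\ge c\min\{|\lambda|^2,|\lambda|\}$. Hence $\Lambda^*(w)\le C|w|^2$ for $|w|\le c$.

For $m\ge1$, let $T_m$ be a maximal $C_1\omega\sqrt m$-separated subset of $\{\Lambda\le m\}$. For $T\subseteq T_m$ with $|T|\le\lceil e^m\rceil$, the gauge $f_T=\max_{\lambda\in T\cup\{0\}}\langle\lambda,\cdot\rangle$ satisfies
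$$\mathbb Ef_T(X)\le m+\log(|T|+1)\le3m.$$
So $\mathbb Ef_T(\xi)\le3\omega m$ by Proposition 2. If $|T|=\lceil e^m\rceil$, Sudakov's minoration gives $\mathbb Ef_T(\xi)\ge cC_1\omega m$. For a large constant $C_1$ this is a contradiction, so $|T_m|<e^m$.

Define
$$f(w)=\max\Big\{|w|/\sqrt d,\ \max_mf_{T_m}(w)/m\Big\},$$
where $m$ ranges over the powers of two in $[1,2C_1^2\omega^2d]$. Bounding the maximum by the sum gives the claim on $\mathbb Ef(\xi)$.

Suppose $f(w)\le1/2$. Let $m$ be the least power of two that is at least $\max\{1,4C_1^2\omega^2|w|^2\}$. It lies in the range above. If $\Lambda(\lambda)\le m$, then approximating $\lambda$ by a point of $T_m$ gives
$$\langle\lambda,w\rangle\le m/2+C_1\omega\sqrt m\,|w|\le m.$$
If $\Lambda(\lambda)>m$, convexity lets us apply this to $m\lambda/\Lambda(\lambda)$, so $\langle\lambda,w\rangle\le\Lambda(\lambda)$. Since $\Lambda\ge0$, we get $\Lambda^*(w)\le m$. This is at most $C\omega^2|w|^2$ when $|w|>c$. ∎

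### 3.2 Choosing quadratic forms in advance

**Theorem 3.** *There is a measurable rule assigning a $1$-admissible matrix $M_i$ to each sequence $u_1,\dots,u_{i-1}$, with the following property. Let $u_1,\dots,u_n$, $n\le N$, be adapted to a filtration, each conditionally $12$-dominated given the past. Then*
$$\mathbb E\operatorname{wid}\Big(\sum_iu_i\Big)\lesssim\frac1{\sqrt d}\Big(d+\sum_i\mathbb E\|u_i\|_{M_i}^2\Big).$$

*Proof.* **Potentials.** Let $m=\lceil2\log_2(4d)\rceil$. For $0\le j\le m$, put
$$\Lambda_j(\lambda)=\log\mathbb Ee^{\langle\lambda,\xi\rangle-2^{-j}\psi(\xi)},\qquad\Psi_j=2^j\Lambda_j^*.$$
The function $\Lambda_j$ is strictly convex and superlinear. So for each $\theta$ there is a unique measure $\nu\propto e^{\langle\lambda,\cdot\rangle-2^{-j}\psi}\gamma$ with mean $\theta$, and it is logconcave. Let $\Sigma$ be its covariance and $D$ the Cramér transform of its centered version. The matrix $H_j(\theta)=\mathbb E_\nu\nabla^2\psi$ is $1$-admissible.

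The standard identities for exponential families, with Jensen's inequality, give
$$\Psi_j(\theta)=\mathbb E_\nu\psi+2^j\operatorname{KL}(\nu\|\gamma)\ge\psi(\theta),\qquad\Psi_j(0)\le\mathbb E\psi(\xi)\le d, \tag{2}$$
$$\Psi_j(\theta+w)=\Psi_j(\theta)+\langle\nabla\Psi_j(\theta),w\rangle+2^jD(w). \tag{3}$$
The Fisher information of $\nu$ is $\mathbf I+2^{-j}H_j(\theta)$. By the Cramér–Rao inequality,
$$\nabla^2\Psi_j(\theta)=2^j\Sigma^{-1}\preceq2^j\mathbf I+H_j(\theta)\preceq33d^2\mathbf I. \tag{4}$$

**The rule.** Maintain $\theta_0,\dots,\theta_m$, initially zero. Before step $i$, set
$$\bar M=\mathbf I+\sum_jH_j(\theta_j),\qquad M_i=\bar M/(m+2).$$
Let $P_j$ be the spectral projection of $\bar M$ for $[2^j,2^{j+1})$. The spectrum lies in $[1,1+(m+1)d]$, so $\sum_jP_j=\mathbf I$. After seeing $u_i$, add $\kappa P_ju_i$ to $\theta_j$. Here $1/\kappa=C\sqrt q\,\omega\log(2d\omega)$ and $q=CL$, with large constants.

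**One step.** Condition on the past and fix $j$. The linear term in (3) has mean zero. Put $T=\Sigma^{-1/2}P_j$. By (4),
$$T^\top T\preceq P_j+2^{-j}P_j\bar MP_j\preceq3P_j.$$
Apply Lemma 2 to $X=\Sigma^{-1/2}(s-\theta_j)$ with $s\sim\nu$, noting that $D(\kappa P_ju_i)=\Lambda^*(\kappa Tu_i)$. By Fact 1 and Markov's inequality, $f(\kappa Tu_i)\le1/2$ except with probability $2^{-q}$. When this holds,
$$2^jD(\kappa P_ju_i)\le C\omega^22^j|P_ju_i|^2.$$
Otherwise, (4) bounds the left side by $17d^2|u_i|^2$. By Cauchy–Schwarz, this case contributes at most $Cd^32^{-q/2}\le1/N$ to the expectation.

**Summing.** Since $\sum_j2^jP_j\preceq\bar M$, the final values satisfy
$$\mathbb E\sum_j\Psi_j(\theta_j)\lesssim d+\sum_i\mathbb E\|u_i\|_{M_i}^2.$$
Finally, $\sum_j\theta_j=\kappa\sum_iu_i$. Apply subadditivity of $\operatorname{wid}$, Lemma 1 and (2). ∎

## 4 Optimization from Gaussian measurements

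This section is entirely classical. Let $\mathcal I$ be the set of convex, $\frac12$-Lipschitz functions $F$ with $F(0)=0$. Put $\rho=N^{-1/2}$ and
$$\Phi(x)=\mathbb E\Big[F(x+\rho\xi)+\tfrac12\operatorname{dist}(x+\rho\xi,\mathcal X)\Big],$$
where distance is measured in $\|\cdot\|$. Let $\Pi x$ be a nearest point of $\mathcal X$. Jensen's inequality, the Lipschitz bound and Gaussian integration by parts give
$$\|\nabla\Phi\|_*\le1,\quad0\preceq\nabla^2\Phi\preceq\mathbf I/\rho,\quad F(\Pi x)\le\Phi(x),\quad\Phi\le F+\rho\sqrt d\ \text{ on }\mathcal X. \tag{5}$$

A *Gaussian measurement* specifies finitely many points $x_j$ and $d\times d$ matrices $A_j$. It returns $\sum_jA_j\nabla\Phi(x_j)$ plus a fresh standard Gaussian. Its *cost* is $\sum_j\max_{\|v\|_*\le1}|A_jv|$.

**Theorem 4.** *There is a randomized algorithm that makes at most $N^2$ Gaussian measurements, always has total cost $\lesssim\sqrt d/\epsilon$, and outputs $x\in\mathcal X$ with $\mathbb E\operatorname{gap}(x)\le\epsilon/10$ for every $F\in\mathcal I$.*

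In Sections 4.1 and 4.2, the objective $F$ and a starting point $\bar x\in\mathcal X$ are random, with a joint law known to the algorithm. Expectations include this randomness. Section 4.3 removes the prior.

### 4.1 One round of the dynamics

Fix $k$ with $d+L\le k\le N^{1/10}$. Set $h=1/(N\sqrt d)$ and $\eta=kh$.

Let $I$ range over the dyadic subintervals of $[N]$, viewed as a binary tree. If $I$ is a right child, $I'$ denotes its left sibling. Each $I$ has variables $y_I,y_I'\in\mathbb R^d$, initialized to independent standard Gaussians $\zeta_I,\zeta_I'$. When $I$ ends, it produces an *output* $o_I$. Let $\mathcal F_t$ be generated by $\bar x$ and the outputs produced by the end of step $t$.

Each $I$ also has a matrix $W_I=B_I^2\succeq\mathbf I$, with $B_I$ positive definite. It is $\mathcal F_{\min I-1}$-measurable and is specified in (8) below.

Start at $x_0'=\bar x+\rho\xi$. Step $t=1,\dots,N$ has four parts.

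1. **Move.** Set $v_t=\sum_{I\ni t}B_Iy_I$ and $x_t=x_{t-1}'+hv_t$.
2. **Kick.** Let $g_t=\eta\nabla\Phi(x_t)$. Subtract $B_Ig_t$ from $y_I$ for every $I\ni t$.
3. **Follow the predicted gradient.** Let $b_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\beta_t=\sum_{s\le t}\|b_s\|_*$. Choose $z_t$ measurably from $b_t$ with $\|z_t\|\le1$ and $\langle b_t,z_t\rangle=\|b_t\|_*$. Set $x_t'=x_t-h\beta_tz_t$.
4. **Retire.** For each $I$ ending at $t$, replace $(y_I,y_I')$ by $(y_I+y_I',\,y_I-y_I')/\sqrt2$. The first component is $o_I$.

Writing $S_I=\sum_{t\in I}g_t$, we have
$$\sqrt2\,o_I=\zeta_I+\zeta_I'-B_IS_I. \tag{6}$$

**The metrics.** Order the outputs by right endpoint, and then by length. Given $\bar x$ and all earlier outputs, $o_I$ has a positive density because of $\zeta_I'$. Let $\tilde o_I$ be its transform from Proposition 3 under this conditional law. For leaves put $s_{\{t\}}=b_t$. For an interval $I$ with children $I_1,I_2$, put
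$$s_I=-\sqrt2\,B_I^{-1}(o_I-\tilde o_I),\qquad u_I=s_I-s_{I_1}-s_{I_2}. \tag{7}$$
These vectors are $\mathcal F_{\max I}$-measurable.

Run one copy of the rule of Theorem 3 on each non-leaf level of the tree, feeding it the vectors $u_I$ from left to right. Let $M_I$ be the matrix it announces before $u_I$, and let $M_I=0$ for leaves. Define
$$W_I=W_{\operatorname{parent}(I)}+M_I+\frac1{(2L+4)|I|}\sum_{s\in I'}U_s,\qquad U_s=W_{\{s\}}+z_sz_s^\top. \tag{8}$$
The sum is present only for right children. For the root, the first term is $\mathbf I$.

By induction, each $W_I$ is $(2L+3)$-admissible and each $U_s$ is $(2L+4)$-admissible, since the last two terms of $W_I$ are each $1$-admissible. Every conditional law used above is determined by the prior and the earlier operations, so the construction is not circular.

The algorithm does not know $g_t$ or $y_I$. It needs only the positions and the outputs.

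**Lemma 3.** *The positions and outputs can be generated with at most $4N$ Gaussian measurements, of total cost $\lesssim k/\sqrt d$.*

*Proof.* Let $C_I=\sum_{J\supsetneq I}W_J$. Put $m_I=B_I^{-1}C_IS_{I'}$ for right children, and $m_I=0$ otherwise. When $I$ begins and when it ends, respectively, measure
$$p_I=\zeta_I-m_I,\qquad q_I=\zeta_I'+m_I-B_IS_I.$$
The vectors $\zeta_I$ and $\zeta_I'$ have influenced nothing before these moments, so they can serve as the fresh measurement noise. By (6), $o_I=(p_I+q_I)/\sqrt2$.

For $J\ni t$, the set $\{s\in J:s<t\}$ is the disjoint union of the intervals $I'$, over right children $I$ with $t\in I\subsetneq J$. Therefore $v_t=\sum_{I\ni t}B_Ip_I$.

Since $C_I\preceq LW_I$, we have $C_IW_I^{-1}C_I\preceq L^2W_I$. So the two measurements for $I$ cost $O(L^{3/2}\eta|I|)$. Sum over $I$, using $N\eta=k/\sqrt d$. ∎

### 4.2 Analysis of a round

Define the largest expected decrease and the corresponding energy scale by
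$$\delta=\max_{0\le t\le N}\mathbb E[\Phi(x_0')-\Phi(x_t')]\ge0,\qquad\mathcal E=d+k\delta.$$
Let $Y_t$ collect all the variables $y_I,y_I'$ after step $t$. Let $\mathcal K_t$ be the expected KL divergence from $\gamma$ of the law of $Y_t$ given $(F,\bar x)$.

**Lemma 4.** *For every $t$, $\mathcal K_t+\mathbb E\beta_t^2\lesssim\mathcal E$.*

*Proof.* Consider the energy $\mathcal H=k\Phi(x)+\frac12|Y|^2$. By convexity, the move in step $t$ raises $k\Phi$ by at most $\langle g_t,v_t\rangle$. The kick changes $\frac12|Y|^2$ by
$$-\langle g_t,v_t\rangle+\tfrac12\sum_{I\ni t}\|g_t\|_{W_I}^2.$$
Over the whole round, these two operations raise $\mathcal H$ by at most $5L^2N\eta^2\le\frac12$.

By (5), the third operation changes $\mathcal H$ by at most $-\beta_t\langle g_t,z_t\rangle+kh^2\beta_t^2d/(2\rho)$. Since $\beta_t\le k$, the second terms sum to at most $k^3/(2\sqrt N)\le\frac12$. The first term has conditional mean $-\beta_t\|b_t\|_*$, and $\sum_{s\le t}\beta_s\|b_s\|_*\ge\beta_t^2/2$. Retirement preserves $\mathcal H$. Thus
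$$\tfrac12\mathbb E\big[|Y_t|^2-|Y_0|^2+\beta_t^2\big]\le k\delta+1. \tag{9}$$

Now condition on $(F,\bar x)$. Each operation is either a rotation, or a translation of some coordinates of $(x,Y)$ by a measurable function of the others. This includes the dependence on $B_I$, $\beta_t$ and $z_t$, which are functions of retired coordinates. Each operation is therefore a bijection preserving Lebesgue measure, and the differential entropy of $(x,Y)$ is constant.

Write $\operatorname{Ent}$ for differential entropy conditional on $(F,\bar x)$. Initially $x$ and $Y$ are independent, so subadditivity gives
$$\mathcal K_t\le\tfrac12\mathbb E\big[|Y_t|^2-|Y_0|^2\big]+\operatorname{Ent}(x_t')-\operatorname{Ent}(x_0').$$
We have $\|B_I\|_{\rm op}^2\le(2L+3)d$ and $Nh\le1$, and every active momentum satisfies $|y_I|\le|\zeta_I|+k\sqrt{2L+3}$. Hence $\mathbb E|x_t'-\bar x|^2\le N^C$. Gaussians maximize entropy for a given second moment, so the entropy difference is at most $\frac d2\log(N^C/\rho^2)\le CdL$. Combine this with (9). ∎

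The variational formula for KL divergence, applied to $|y|^2/4$, now shows that every $d$-dimensional component $y$ of $Y_t$ satisfies
$$\mathbb E|y|^2\le4\mathcal K_t+2d\lesssim\mathcal E. \tag{10}$$

**Lemma 5.** $\mathbb E\operatorname{wid}(S_{[N]})\lesssim\mathcal E/\sqrt d$.

*Proof.* Let $e_I=S_I-s_I$. For a non-leaf, (6) and (7) give
$$e_I=B_I^{-1}\big(\zeta_I+\zeta_I'-\sqrt2\,\tilde o_I\big).$$
Given $\mathcal F_{\min I-1}$, the matrix $B_I^{-1}$ is a fixed contraction, and each of the three vectors is standard Gaussian. By Fact 1, $e_I$ is conditionally $4$-dominated. The same holds at a leaf, where $e_I$ is conditionally centered and $|e_I|\le2\eta\le2/d$.

Domination is preserved when we condition on less. Hence $u_I=e_{I_1}+e_{I_2}-e_I$ is $12$-dominated given $\mathcal F_{\min I-1}$, and Theorem 3 applies on each level.

Proposition 3, the chain rule, data processing and convexity of KL divergence give $\sum_I\mathbb E|o_I-\tilde o_I|^2\le2\mathcal K_N$. Also $\sum_t\|b_t\|_{W_{\{t\}}}^2\le N(2L+3)\eta^2\le1$. Since $M_I\preceq W_I\preceq W_{I_1},W_{I_2}$,
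$$\sum_I\mathbb E\|u_I\|_{M_I}^2\le6\sum_I\mathbb E\|s_I\|_{W_I}^2\le6(4\mathcal K_N+1)\lesssim\mathcal E.$$

The definition of $u_I$ telescopes to
$$S_{[N]}=e_{[N]}+\sum_{I\text{ non-leaf}}u_I+\sum_tb_t.$$
The first term has expected width at most $4\,\mathbb E\operatorname{wid}(\xi)\le C\sqrt d$, by Lemma 1. The second has expected width $\lesssim\mathcal E/\sqrt d$, by Theorem 3 on each of the $L$ levels. The third has width at most $3\beta_N$, and $\mathbb E\beta_N\lesssim\sqrt{\mathcal E}$. The claim follows because $\mathcal E\ge d$. ∎

**Lemma 6.** *The point $x_{\rm av}=\frac1N\sum_tx_t$ satisfies $\mathbb E\operatorname{gap}(\Pi x_{\rm av})\lesssim d/k+\delta$.*

*Proof.* Let $x^\star$ minimize $F$ on $\mathcal X$. By convexity,
$$N\eta\big(\Phi(x_{\rm av})-\Phi(x^\star)\big)\le\operatorname{wid}(S_{[N]})+N\eta\|x_0'-\bar x\|+\sum_t\langle g_t,x_t-x_0'\rangle. \tag{11}$$
Each pair $s<t$ has $s\in I'$ and $t\in I$ for exactly one right child $I$. So the last sum equals
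$$h\sum_t\langle g_t,v_t\rangle+h\sum_{I\text{ right child}}\ \sum_{s\in I'}\langle S_I,v_s-\beta_sz_s\rangle.$$

Let $a_s=\beta_s+\sum_{J\ni s}|y_J|$, with the momenta taken at the start of step $s$. By Lemma 4 and (10), $\mathbb Ea_s^2\lesssim\mathcal E$. The matrix $U_s$ dominates $z_sz_s^\top$ and every $W_J$ with $J\ni s$. Therefore
$$\langle g_t,v_t\rangle\le a_t,\qquad\langle S_I,v_s-\beta_sz_s\rangle\le\|S_I\|_{U_s}a_s\le\|S_I\|_{U_s}^2+a_s^2.$$
By (8), $\sum_{s\in I'}\|S_I\|_{U_s}^2\le(2L+4)|I|\,\|S_I\|_{W_I}^2$. By (6) and (10), $\mathbb E\|S_I\|_{W_I}^2\lesssim\mathcal E$.

The last sum in (11) thus has expectation $\lesssim hN\mathcal E=\mathcal E/\sqrt d$. Apply Lemma 5, divide by $N\eta=k/\sqrt d$, and use (5) with $\rho\sqrt d\le d/k$. ∎

### 4.3 Iterating and removing the prior

*Proof of Theorem 4.* Let $A=CL^C\ge L$ be a valid factor in Lemma 6. Suppose $\mathbb E\operatorname{gap}(\bar x)\le\Delta$, where $\epsilon/20\le\Delta\le2$. Run a round with $k=24Ad/\Delta$. Choosing $C_0$ large ensures $k\le N^{1/10}$.

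The number $\delta$ and a time $t$ attaining it are determined by the prior, so the algorithm knows them. There are two cases.

- If $\delta\le\Delta/(4A)$, return $\Pi x_{\rm av}$. By Lemma 6, its expected gap is at most $\Delta/2$.
- Otherwise, return $\Pi x_t'$. By (5), its expected gap is at most $\Delta+2\rho\sqrt d-\delta\le(1-\frac1{8A})\Delta$.

Start anywhere in $\mathcal X$ with $\Delta=2$, and multiply $\Delta$ by $1-\frac1{8A}$ after each round. After $O(AL)$ rounds, the expected gap is at most $\epsilon/20$. By Lemma 3, the total cost is $\lesssim\sqrt d/\epsilon$, and there are at most $N^2$ measurements. These budgets do not depend on the prior.

The set $\mathcal I$ is compact under locally uniform convergence. For any algorithm within these budgets, its risk $R(F)=\mathbb E\operatorname{gap}$ is continuous on $\mathcal I$. Indeed, if $F_n\to F$, then $\nabla\Phi_n\to\nabla\Phi$ pointwise. The KL divergence between the transcripts is half the expected sum, under $F$, of the squared differences of the measurement means. It tends to zero by bounded convergence. The gaps also converge uniformly on $\mathcal X$.

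The achievable risk functions form a convex subset of $C(\mathcal I)$, because algorithms can be mixed. Suppose this set misses the open convex set $\{R:\max R<\epsilon/10\}$. The Hahn–Banach and Riesz theorems then give a prior under which every algorithm has risk at least $\epsilon/10$. This contradicts the construction above. ∎

## 5 Quantum query complexity

### 5.1 Implementing Gaussian measurements

Section 4 needs errors that are Gaussian in distribution, and not merely small. It also makes many measurements of cost far below $1$, so the expected query count must have no additive constant.

**Lemma 7.** *Suppose $U$ encodes $V$ with $|V|\le a$. Let $0<\tau<1/2$ and $\ell=C\log((d+a)/\tau)$. One can sample within total variation $\tau$ of $\mathcal N(\mathbb EV,\mathbf I)$ with $O(a\ell^{3/2})$ calls in expectation.*

*Proof.* Put $\mu=\mathbb EV$ and $B=a\sqrt\ell$. Let $[\cdot]_B$ denote clipping to $[-B,B]$, and let $\tilde\mu(z)=\mathbb E[\langle V,z\rangle]_B$. Suppose $z$ is random, independent of $V$, and $\mathbb Ee^{\langle v,z\rangle}\le e^{|v|^2/2}$ for all $v$. Integrating the tail gives
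$$\mathbb E\big(\tilde\mu(z)-\langle\mu,z\rangle\big)^2\le\mathbb E\big(|\langle V,z\rangle|-B\big)_+^2\le4a^2e^{-\ell/2}. \tag{12}$$

*Case $B\le1$.* Draw $z\sim\gamma$, $n\sim\operatorname{Poisson}(2B)$, and samples $V_1,\dots,V_n$. Accept $z$ with probability
$$\prod_{j\le n}\frac{B+[\langle V_j,z\rangle]_B}{2B},$$
and otherwise repeat. Given $z$, the acceptance probability is $e^{\tilde\mu(z)-B}\ge e^{-2}$. So the expected number of calls is $O(B)$, and the output law is proportional to $e^{\tilde\mu}\gamma$. By (12) and Cauchy–Schwarz, $e^{\tilde\mu}$ is within $O(e^{-\ell/4})$ of $e^{\langle\mu,\cdot\rangle}$ in $L^1(\gamma)$. The latter has integral at least $1$, which proves the claim.

*Case $B>1$.* Let $R=\lceil a+\ell\rceil$. Prepare the state with amplitudes $\phi(z)\propto e^{-|z|^2}$ on the lattice $R^{-1}\mathbb Z^d$. The discrete Gaussian $|\phi|^2$ satisfies the hypothesis of (12) [MP12].

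Consider the unitary that applies $U$, rotates an ancilla to have amplitude $[\langle V,z\rangle]_B/B$ on $|0\rangle$, and applies $U^{-1}$. Its top-left block is $\operatorname{diag}(\tilde\mu(z)/B)$. By Proposition 4, we can apply the phase $e^{i\tilde\mu(z)}$ to error $\tau/4$ with $O(B+\ell)=O(a\ell^{3/2})$ calls. By (12), the result is within $\tau/2$ of the state $\phi(z)e^{i\langle\mu,z\rangle}$.

Measure in the Fourier domain $[-\pi R,\pi R)^d$. By Poisson summation, the ideal amplitude at $w$ is proportional to
$$\sum_{n\in\mathbb Z^d}\exp\big(-|w-\mu+2\pi Rn|^2/4\big).$$
This factors over coordinates, and $|\mu_i|\le R$. The outcome is therefore within total variation $Cde^{-cR^2}$ of $\mathcal N(\mu,\mathbf I)$.

For a finite implementation, truncate to $|z_i|\le R$, at an error of the same order. The Fourier measurement is then realized exactly by a discrete Fourier transform with a uniformly random frequency offset. ∎

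**Lemma 8.** *If instead $\mathbb E|V|^2\le\sigma^2$, the same task takes $O(\sigma\ell^4)$ calls in expectation, where $\ell=\lceil C\log((d+\sigma)/\tau)\rceil$.*

*Proof.* Let $V_0=V\mathbf 1\{|V|\le2\sigma\}$, and let $V_j=V\mathbf 1\{2^j\sigma<|V|\le2^{j+1}\sigma\}$ for $1\le j\le\ell$. The omitted tail has mean of norm at most $\sigma2^{-\ell}$.

The event defining $V_j$ has probability at most $4^{-j}$. Amplify its amplitude by $2^{j-1}$ using Proposition 4. Report $4^{1-j}V$ on the flagged component, and zero elsewhere. With $O(2^j\ell)$ calls, this encodes a vector of norm at most $8\sigma2^{-j}$ whose mean is $(1\pm2^{-\ell})\mathbb EV_j$.

Apply Lemma 7 to $\sqrt{\ell+1}$ times each of these vectors and $V_0$, with error $\tau/(2\ell+2)$ each. Add the results and divide by $\sqrt{\ell+1}$. The sum is within $\tau/2$ of a Gaussian with identity covariance whose mean is within $2\sigma2^{-\ell}$ of $\mathbb EV$. Each of the $\ell+1$ terms costs $O(\sigma\ell^3)$ calls. ∎

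*Proof of Theorem 1.* We simulate the algorithm of Theorem 4. Consider a measurement $(A_j,x_j)$ with individual costs $\sigma_j>0$ and total cost $\sigma$. The contribution of the distance term in $\Phi$ is known, so only $F$ needs to be measured.

Draw Gaussian shifts $\xi_1,\dots,\xi_n$ classically. One query encodes
$$V=\frac\sigma{\sigma_j}A_j\,\hat g(x_j+\rho\xi_i),$$
where $j$ has probability $\sigma_j/\sigma$ and $i$ is uniform. Then $\mathbb E|V|^2\le\sigma^2$. On average over the shifts, $\mathbb EV$ is within $\sigma/\sqrt n$ of the desired mean. Increasing $n$ costs no queries.

Lemma 8 therefore simulates the measurement within total variation $1/(10N^2)$, with $\lesssim\sigma$ expected queries. The expected total is $\lesssim\sqrt d/\epsilon$. Stop the algorithm if it exceeds ten times this bound. Simulation error, early stopping, and a gap above $\epsilon$ each contribute at most $1/10$ to the failure probability. Undoing the normalization proves the theorem. ∎

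### 5.2 Lower bounds

**Lemma 9.** *Let $G=1$ and $\|v_1\|_*,\dots,\|v_m\|_*\le1$. Suppose that for at least $99\%$ of $s\in\{\pm1\}^m$, some $x\in\mathcal X$ has $\langle v_i,x\rangle=\alpha s_i$ for all $i$. Then $Q(\epsilon)\ge cm\alpha/\epsilon$ for $\epsilon\le\alpha/100$.*

*Proof.* Write $100\epsilon/\alpha=\sin2\theta$ with $0<\theta\le\pi/4$. Draw $i$ uniformly, and then a sign $\chi$ equal to $s_i$ with probability $(1+\sin2\theta)/2$. Let
$$F_s(x)=\mathbb E\,|\langle v_i,x\rangle-\alpha\chi|.$$
The oracle prepares a uniform superposition over $(i,\chi)$, rotates the sign qubit by $s_i\theta$, and computes a subgradient of the sampled loss. Only the rotation depends on $s$.

The $i$th term of $F_s$ is minimized when $\langle v_i,x\rangle=\alpha s_i$. It exceeds its minimum by at least $100\epsilon$ when $s_i\langle v_i,x\rangle\le0$. So for $99\%$ of $s$, an $\epsilon$-optimal point reveals at least $99\%$ of the signs. For uniform $s$ and $i$, a successful algorithm therefore predicts $s_i$ with probability at least $0.99^2\cdot\frac23>0.65$.

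Purify the algorithm. Let $\phi_s$ be its state, and let $s^i$ be $s$ with sign $i$ flipped. The quantity $\mathbb E_{s,i}|\langle\phi_s,\phi_{s^i}\rangle|$ starts at $1$. By Helstrom's bound and Jensen's inequality, it ends at most $\sqrt{1-0.3^2}$.

Let $P_i$ project the index register onto $i$. One call changes this quantity by at most
$$2\theta\,\mathbb E_{s,i}\big[\|P_i\phi_s\|\,\|P_i\phi_{s^i}\|\big]\le2\theta/m,$$
where the states are taken just before the rotation. Hence $\Omega(m/\theta)$ calls are needed. ∎

*Proof of Theorem 2.* Work in the position (1). By Vershynin's selection theorem for John decompositions [Ver01], at least $d/2$ of the vectors $v_i$ satisfy $|\sum_ia_iv_i|\ge c|a|$ for all coefficients $a$. Take any $m$ of them and let $\alpha=c/\sqrt m$. Every system $\langle v_i,x\rangle=\alpha s_i$ then has a solution with $\|x\|\le|x|\le1$. Apply Lemma 9 with $m$ the smaller of $\lceil d/2\rceil$ and $\lfloor c'/\epsilon^2\rfloor$, for a small constant $c'$. ∎

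### 5.3 Applications

**Corollary 1.** *The upper bounds in Table 1 hold, and they are tight up to logarithmic factors in the stated ranges of $\epsilon$.*

*Proof.* For $p\le2$, let $p'=\max\{p,1+1/\log(3d)\}$. By [BCL94] and the comparison $\|x\|_p\le e\|x\|_{p'}$, the function $\frac{e^2}{2(p'-1)}\|x\|_{p'}^2$ is $1$-strongly convex in $\|\cdot\|_p$, for both vectors and matrices. Its range on the unit ball is $O(\log2d)$. Theorems 1 and 2 apply, with $d=n^2$ for matrices.

For $p\ge2$, use half the squared Euclidean or Frobenius norm. Its range is at most $d^{1-2/p}$ for vectors and $n^{1-2/p}$ for matrices, and Theorem 1 gives the upper bounds.

For the lower bounds, apply Lemma 9 to the coordinate functionals. For vectors, take $m=d$ and $\alpha=d^{-1/p}$. For matrices, take $m=n^2$ and $\alpha=cn^{-1/2-1/p}$. This choice is valid because $99\%$ of sign matrices have operator norm $O(\sqrt n)$. ∎

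**Remark on remaining questions.** It would be valuable to replace the conditional laws of Section 4.1 by a rule computable in polynomial time. We also do not know whether $G^2$ can be replaced by the variance of the oracle, as in [MOSZ25], at an additive cost of $\widetilde O(d)$ queries.

## References

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

[BCL94] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[BE15] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[BK25] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.

[BR05] A. Beskos and G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

[CHJ22] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

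[CHW+25] S. Chakrabarti, D. Herman, J. Watkins, E. Fontana, B. Augustino, J. L. Kim, and M. Pistoia. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332, 2025.

[CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 2011.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[GLL22] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[GLL+23a] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. *SODA*, 2023.

[GLL+23b] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. *COLT*, 2023.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

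[Jar97] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.

[Jor05] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

[KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

[LLA+26] B. Luo, C. Liu, J. Allcock, S. Zhang, and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.

[Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.

[MOSZ25] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[MP12] D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

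[SZ23] A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023. arXiv:2308.01582.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[Ver01] R. Vershynin. John's decompositions: selecting a large part. *Israel J. Math.*, 2001.
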